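# A DAMPED SUBGRADIENT ALGORITHM FOR SOLVING BILEVEL EQUILIBRIUM PROBLEMS WITH NOISY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a one-projection algorithm for bilevel equilibrium problems in real Hilbert spaces whose subgradients are observed with unbiased noise. The upper level bifunction is strongly pseudomonotone, and the lower level one is pseudomonotone with respect to its nonempty solution set. Both are convex and lower semicontinuous in the second variable and weakly upper semicontinuous in the first. If the variance grows at most quadratically, the iterates converge strongly with probability one. No Lipschitz-type condition, paramonotonicity, line search or growing sample size is used. Even for exact data, this covers more problems than a theorem of Jolaoso, Aremu and Oyewole.

Suppose in addition that the feasible set and the subgradients are bounded, the upper level is strongly monotone, and the lower level satisfies a Lipschitz condition and a Hölder error bound of order $q\ge1$. Then suitable stepsizes give a mean square error $O(n^{-1/(4q-1)})$. In infinite dimension, no method based on such noisy subgradients has a better worst-case order on this class.

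*Key words and phrases.* Bilevel equilibrium problem, pseudomonotone bifunction, stochastic approximation, strong convergence, lower complexity bound.

*Mathematics Subject Classification:* 65K15, 47J25, 62L20, 90C33.

## 1. Introduction

A bilevel problem uses one criterion to select among the solutions of another problem. We study the case where both levels are equilibrium problems. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $g:H\times H\to\mathbb R$ vanish on the diagonal. The Equilibrium Problem (EP) asks for $x\in C$ with
$$g(x,y)\ge0\quad\forall y\in C.\tag{1.1}$$
We write $S=Sol(g,C)$ for its solution set.

**Definition 1.1.** Let $\beta,L_1,L_2>0$. On a given set, a bifunction $h$ is called

(i) *monotone* if $h(x,y)+h(y,x)\le0$;

(ii) *$\beta$-strongly monotone* if $h(x,y)+h(y,x)\le-\beta\|x-y\|^2$;

(iii) *$\beta$-strongly pseudomonotone* if $h(x,y)\ge0$ implies $h(y,x)\le-\beta\|x-y\|^2$;

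(iv) *Lipschitz-like* if
$$h(x,z)-h(x,y)-h(y,z)\le L_1\|x-y\|^2+L_2\|y-z\|^2.\tag{1.2}$$

We call $g$ *pseudomonotone with respect to $S$* if $g(x,p)\le0$ for all $x\in C$ and $p\in S$.

Given a second bifunction $f$, the Bilevel Equilibrium Problem (BEP) asks for $x^*\in S$ with
$$f(x^*,y)\ge0\quad\forall y\in S.\tag{1.3}$$
Moudafi [14] treated the monotone case by a proximal method. Thuy and Hai [18] used projected subgradients under a paramonotonicity assumption. Yuying et al. [21] gave two extragradient methods, one using the constants in (1.2) and the other a line search. Jolaoso, Aremu and Oyewole [11] avoided both requirements with the following scheme.

**Algorithm 1.2** ([11, Algorithm 3.2], abridged). With a half-space $T_n\supset C$ and a self-adaptive stepsize $\lambda_n$, compute
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\operatorname{argmin}_{y\in C}\{\lambda_ng(w_n,y)+\frac12\|y-w_n\|^2\},\\ z_n=\operatorname{argmin}_{y\in T_n}\{\lambda_ng(y_n,y)+\frac12\|y-w_n\|^2\},\\ x_{n+1}=\delta_nw_n+(1-\delta_n)z_n-\alpha_n\mu\rho_n,\qquad\rho_n\in\partial_2f(z_n,z_n).\end{cases}$$

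Their Theorem 3.8 gives strong convergence when $f$ is strongly monotone and $g$ is pseudomonotone with respect to $S\neq\emptyset$, under convexity and weak semicontinuity assumptions. It has three limitations:

- The bifunction $g$ must satisfy (1.2). The map $x\mapsto\partial_2f(x,x)$ must be Lipschitz continuous, and $\mu$ depends on its constants.
- The data must be exact, which is unrealistic when costs are expectations that can only be sampled.
- No convergence rate is obtained.

Rates for hierarchical problems appear in [4, 5, 16], and rates in norm under error bounds in [3, 17]. Stochastic selection methods appear in [6, 10, 13]. In these works the lower level is monotone or is a convex feasibility problem. For a single stochastic variational inequality without monotonicity, almost sure convergence is known for Lipschitz operators in finite dimension. It has been obtained under strengthened pseudomonotonicity [12], with growing samples [9], and without constraints [8]. To our knowledge, no almost sure strong convergence theorem is available for (1.3) when $g$ is only pseudomonotone with respect to $S$.

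We address the three limitations with a different algorithm.

- **Theorem 3.7** gives almost sure strong convergence under the hypotheses of [11] with both Lipschitz conditions deleted. Strong monotonicity may be relaxed to strong pseudomonotonicity. The subgradients may carry unbiased noise whose variance grows at most quadratically.
- **Theorem 3.8** gives $\mathbb E\|x_n-x^*\|^2=O(n^{-1/(4q-1)})$ for suitable stepsizes. It assumes in addition bounded data, strong monotonicity of $f$, and a Lipschitz condition and an error bound of order $q$ for $g$.
- **Theorem 4.3** shows that this order is optimal on that class in infinite dimension, even among randomized methods.

The algorithm ties the iterate to a running average of itself. Related devices are the auxiliary variables in saddle flows [20] and negative momentum [7]. Scaling one sample by an independent one is used in [19]. Our lower bound uses the probabilistic zero-chain technique of Arjevani et al. [2], with an operator constructed for the present problem.

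Section 2 collects auxiliary facts. Section 3 contains the algorithm and its analysis. Section 4 gives an example and the lower bound.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection, and $t_+=\max\{t,0\}$. Weak semicontinuity is meant sequentially. All random vectors are strongly measurable.

Call $h:H\times H\to\mathbb R$ *admissible* if, for all $x,y\in H$, we have $h(x,x)=0$, the function $h(x,\cdot)$ is convex and lower semicontinuous, and $h(\cdot,y)$ is upper semicontinuous in norm. A finite convex lower semicontinuous function on $H$ is continuous. Hence
$$\partial_2h(x,x)=\{\xi\in H:\langle\xi,y-x\rangle\le h(x,y)\ \ \forall y\in H\}$$
is nonempty. The first lemma is Minty's argument.

**Lemma 2.1.** *Let $h$ be admissible and $z\in C$. If $h(y,z)\le0$ for all $y\in C$, then $z\in Sol(h,C)$.*

*Proof.* For $y\in C$ and $t\in(0,1)$ put $z_t=z+t(y-z)$. Convexity gives $0\le th(z_t,y)+(1-t)h(z_t,z)\le th(z_t,y)$. Divide by $t$ and let $t\downarrow0$. □

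**Lemma 2.2** ([15]). *If $h$ is admissible and strongly pseudomonotone on a nonempty closed convex set $Q$, then $Sol(h,Q)$ is a singleton.*

**Lemma 2.3** (Martingale convergence). *Nonnegative supermartingales and $L^2$-bounded $H$-valued martingales converge almost surely. So does a real martingale whose conditional increment variances have an almost surely finite sum.*

The next lemma lets us avoid any growth condition on subgradients.

**Lemma 2.4.** *Let $h$ be admissible, and either monotone on $H$ or weakly upper semicontinuous in its first variable. Let $x_j\rightharpoonup z$, $\xi_j\in\partial_2h(x_j,x_j)$ and $c_j\ge c/(1+\|\xi_j\|)$ with $c>0$. If $y\in H$ satisfies $\liminf_j c_j\langle\xi_j,y-x_j\rangle\ge0$, then $\{\xi_j\}$ is bounded and*
$$\liminf_jh(x_j,y)\ge\liminf_j\langle\xi_j,y-x_j\rangle\ge0.\tag{2.1}$$

*Proof.* For each $w\in H$ the sequence $h(x_j,w)$ is bounded above. This is clear under weak upper semicontinuity. Under monotonicity, $h(x_j,w)\le-h(w,x_j)\le\|\xi\|\|x_j-w\|$ for any $\xi\in\partial_2h(w,w)$.

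Thus $\psi(w)=\sup_j\langle\xi_j,w-x_j\rangle$ is finite, convex and lower semicontinuous, and so continuous. Choose $r,K>0$ with $\psi\le K$ on the closed ball of radius $r$ about $y$. Then
$$r\|\xi_j\|+\langle\xi_j,y-x_j\rangle\le K.$$
By hypothesis, $\langle\xi_j,y-x_j\rangle\ge-o(1)(1+\|\xi_j\|)$. These two inequalities show that $\{\xi_j\}$ is bounded, and the second then gives (2.1). □

## 3. Main results

Throughout this section $f$ and $g$ are admissible.

**Assumption 1.** One of the following holds:

(A1) $f$ is $\beta$-strongly monotone on $H$;

(A2) $f$ is $\beta$-strongly pseudomonotone on $H$, and $f(\cdot,y)$ is weakly upper semicontinuous for each $y\in H$.

**Assumption 2.** Both of the following hold:

(B1) $S\ne\emptyset$, and $g$ is pseudomonotone with respect to $S$;

(B2) either $g(\cdot,y)$ is weakly upper semicontinuous for each $y\in H$, or $g$ is monotone on $H$.

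Let $\mathcal F_n$ be the history before sampling at the iterate $x_n$, and put $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

**Assumption 3.** There are $\mathcal F_n$-measurable vectors $\xi_n\in\partial_2g(x_n,x_n)$ and $\rho_n\in\partial_2f(x_n,x_n)$. We observe two conditionally independent estimates $\xi_n',\xi_n''$ of $\xi_n$, and two conditionally independent estimates $\rho_n',\rho_n''$ of $\rho_n$. Each of the four errors has conditional mean zero and conditional second moment at most $\sigma_n^2:=\sigma^2(1+\|x_n\|^2)$.

**Remark 3.1.** By (B1) and Lemma 2.1, $S=\{p\in C:g(x,p)\le0\ \forall x\in C\}$, which is closed and convex. By Lemma 2.2, the BEP has a unique solution $x^*$. The hypotheses of [11, Theorem 3.8] imply admissibility and Assumptions 1 and 2. (The set $Sol(f,C)$ in their condition (B1) is to be read as $Sol(g,C)$, as in their proofs.) Exact subgradients correspond to $\sigma=0$.

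**Algorithm 3.2** (Damped subgradient method).

**Initialization:** Choose $x_1=a_1\in C$ and deterministic sequences satisfying
$$0<\alpha_n\le\lambda_n\le1,\qquad\sum_n\alpha_n=\infty,\qquad\sum_n\lambda_n^2<\infty,\qquad\frac{\alpha_n}{\lambda_n}\to0.\tag{3.1}$$

**Step 1:** Sample at $x_n$ and put
$$u_n=\frac{\xi_n'}{1+\|\xi_n''\|},\qquad v_n=\frac{\rho_n'}{1+\|\rho_n''\|}.$$

**Step 2:** Compute
$$\begin{cases}x_{n+1}=P_C\big(x_n-\lambda_n(u_n+x_n-a_n)-\alpha_nv_n\big),\\ a_{n+1}=(1-\lambda_n)a_n+\lambda_nx_n.\end{cases}$$
Increase $n$ by one and return to Step 1.

**Remark 3.3.** The choice $\alpha_n=1/n$, $\lambda_n=n^{-2/3}$ satisfies (3.1) and uses no constant of the problem. Both $x_n$ and $a_n$ lie in $C$. Conditional independence and Jensen's inequality give
$$\begin{aligned}\bar u_n&:=\mathbb E_nu_n=c_n\xi_n,&(1+\|\xi_n\|+\sigma_n)^{-1}&\le c_n\le1,\\ \bar v_n&:=\mathbb E_nv_n=c_n'\rho_n,&(1+\|\rho_n\|+\sigma_n)^{-1}&\le c_n'\le1.\end{aligned}\tag{3.2}$$
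Also $\|u_n\|\le1+\|\xi_n'-\xi_n''\|$, and similarly for $v_n$. Hence
$$\mathbb E_n\|u_n\|^2\le2+4\sigma_n^2,\qquad\mathbb E_n\|v_n\|^2\le2+4\sigma_n^2.\tag{3.3}$$

Assumptions 1–3 are in force in the next three lemmas. The first turns weak convergence into strong convergence.

**Lemma 3.4.** *Let $y_j\rightharpoonup z\in S$, $\eta_j\in\partial_2f(y_j,y_j)$ and $t_j\ge c/(1+\|\eta_j\|)$ with $c>0$. If $\liminf_jt_j\langle\eta_j,x^*-y_j\rangle\ge0$, then $y_j\to x^*$.*

*Proof.* By Lemma 2.4, $\{\eta_j\}$ is bounded and
$$\liminf_jf(y_j,x^*)\ge\liminf_j\langle\eta_j,x^*-y_j\rangle\ge0.\tag{3.4}$$
Under (A1), $\beta\|y_j-x^*\|^2\le-f(y_j,x^*)-f(x^*,y_j)$. The upper limit of the right side is at most $-f(x^*,z)\le0$, which proves the claim.

Assume (A2). Then (3.4) gives $f(z,x^*)\ge0$. Since also $f(x^*,z)\ge0$, we have $z=x^*$. If the claim fails, pass to a subsequence with $\|y_j-x^*\|\ge\delta>0$ and $\eta_j\rightharpoonup\eta$. By (3.4),
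$$\liminf_jf(y_j,w)\ge\liminf_j\langle\eta_j,w-y_j\rangle\ge\langle\eta,w-x^*\rangle\quad\forall w\in H.\tag{3.5}$$

*Case I: $\eta=0$.* Then (3.5) and weak upper semicontinuity give $f(x^*,w)\ge0$ for all $w\in H$. Hence $f(y_j,x^*)\le-\beta\delta^2$, contrary to (3.4).

*Case II: $\eta\ne0$.* Put $w_t=x^*+t\eta$, and take $t\in(0,1)$ with $t\|\eta\|\le\delta/2$. By (3.5), $f(y_j,w_t)>0$ for large $j$, so $f(w_t,y_j)\le-\beta\delta^2/4$. Weak lower semicontinuity yields $f(w_t,x^*)\le-\beta\delta^2/4$. By convexity,
$$0=f(w_t,w_t)\le-(1-t)\beta\delta^2/4+tf(w_t,w_1).$$
This is impossible for small $t$, because $\limsup_{t\downarrow0}f(w_t,w_1)\le f(x^*,w_1)$. □

In the Hilbert space $H\times H$ define
$$Z_n=(x_n-x^*,\,a_n-x^*),\qquad\Delta_n=\big(-\lambda_n(u_n+x_n-a_n)-\alpha_nv_n,\ \lambda_n(x_n-a_n)\big).$$
Put $V_n=\|Z_n\|^2$ and $d_n=\|x_n-a_n\|$. Nonexpansiveness of $P_C$ gives $\|Z_{n+1}\|\le\|Z_n+\Delta_n\|$. By (B1), $\langle\bar u_n,x^*-x_n\rangle\le c_ng(x_n,x^*)\le0$. Therefore
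$$\langle Z_n,\mathbb E_n\Delta_n\rangle\le-\lambda_nd_n^2-\alpha_n\langle\bar v_n,x_n-x^*\rangle.\tag{3.6}$$
By (3.3), there is a deterministic constant $K$ with
$$\mathbb E_n\|\Delta_n\|^2\le K\lambda_n^2(1+V_n).\tag{3.7}$$

**Lemma 3.5.** *Almost surely, $\{x_n\},\{a_n\},\{\bar u_n\},\{\bar v_n\}$ are bounded, and there are numbers $\varepsilon_m\to0$ such that, for all $n\ge m$ and all $y\in C$,*
$$\|x_n-y\|^2\le\|x_m-y\|^2+2\sum_{i=m}^{n-1}\big\langle\lambda_i(\bar u_i+x_i-a_i)+\alpha_i\bar v_i,\,y-x_i\big\rangle+(1+\|y\|)\varepsilon_m,\tag{3.8}$$
$$V_n\le V_m-2\sum_{i=m}^{n-1}\big(\lambda_id_i^2+\alpha_i\langle\bar v_i,x_i-x^*\rangle\big)+(1+\|x^*\|)\varepsilon_m.\tag{3.9}$$

*Proof.* Fix $\rho\in\partial_2f(x^*,x^*)$ and put $R=\|\rho\|/\beta$. If $f(x,x^*)\ge0$, then
$$-\|\rho\|\|x-x^*\|\le f(x^*,x)\le-\beta\|x-x^*\|^2,$$
so $\|x-x^*\|\le R$. Thus, if $\|x_n-x^*\|>R$, then $\langle\rho_n,x^*-x_n\rangle\le f(x_n,x^*)<0$, and the right side of (3.6) is nonpositive.

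If $\|x_n-x^*\|\le R$, then (3.3) gives $\|\bar v_n\|\le K_0$ for a deterministic $K_0$. The right side of (3.6) is then at most $-\lambda_n(d_n^2-K_0R)$, and $d_n\ge\|Z_n\|-2R$. In both cases,
$$\|Z_n\|>B:=1+2R+\sqrt{K_0R}\quad\Longrightarrow\quad\langle Z_n,\mathbb E_n\Delta_n\rangle\le0.$$

Let $\Phi_n=(\|Z_n\|-B)_+^2$, the squared distance from $Z_n$ to the ball of radius $B$ about the origin. The difference between $Z_n$ and its projection on that ball is $t_nZ_n$, where $t_n\ge0$, and $t_n=0$ if $\|Z_n\|\le B$. Hence
$$\Phi_{n+1}\le(\|Z_n+\Delta_n\|-B)_+^2\le\|t_nZ_n+\Delta_n\|^2=\Phi_n+2t_n\langle Z_n,\Delta_n\rangle+\|\Delta_n\|^2.$$
With (3.7) we get $\mathbb E_n(1+\Phi_{n+1})\le(1+K'\lambda_n^2)(1+\Phi_n)$ for a deterministic $K'$. So $(1+\Phi_n)/\prod_{i<n}(1+K'\lambda_i^2)$ is a nonnegative supermartingale, and the products are bounded. It follows that $\sup_n\mathbb EV_n<\infty$ and that $\sup_nV_n<\infty$ almost surely. By (3.3), $\bar u_n$ and $\bar v_n$ are almost surely bounded too.

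Now (3.7) gives $\sum_n\mathbb E\|\Delta_n\|^2<\infty$. Write $\Delta_n-\mathbb E_n\Delta_n=(\zeta_n,0)$. Using Lemma 2.3, we see that the series $\sum\|\Delta_n\|^2$, $\sum\zeta_n$ and $\sum\langle\zeta_n,x_n\rangle$ converge almost surely. On this event,
$$\varepsilon_m:=\sup_{n>m}\Big(2\Big|\sum_{i=m}^{n-1}\langle\zeta_i,x_i\rangle\Big|+2\Big\|\sum_{i=m}^{n-1}\zeta_i\Big\|+\sum_{i=m}^{n-1}\|\Delta_i\|^2\Big)\to0.$$
Expanding and summing
$$\|x_{i+1}-y\|^2\le\|x_i-y-\lambda_i(u_i+x_i-a_i)-\alpha_iv_i\|^2$$
gives (3.8). Doing the same with $V_{i+1}\le\|Z_i+\Delta_i\|^2$ and using (3.6) gives (3.9). □

Fix an outcome for which Lemma 3.5 holds. Until the end of the proof of Theorem 3.7, $K$ denotes constants that may depend on this outcome. Since $\{\sigma_n\}$ is bounded, the weights in (3.2) satisfy the lower bounds required in Lemmas 2.4 and 3.4.

Split the indices into consecutive blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$ with $1\le\sum_{i\in I_k}\lambda_i\le2$, and put
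$$A_k=\sum_{i\in I_k}\alpha_i,\qquad E_k=\sum_{i\in I_k}\lambda_id_i^2.$$
By (3.1), $A_k\to0$ and $\sum_kA_k=\infty$.

**Lemma 3.6.** *Suppose that $E_k\to0$ and $a_{n_k}\rightharpoonup z$ along a subsequence. Then $z\in S$ and, along that subsequence,*
$$\max_{n_k\le n\le n_{k+1}}\|x_n-a_{n_k}\|\to0.\tag{3.10}$$

*Proof.* All limits are taken along the subsequence. By the Cauchy–Schwarz inequality,
$$\max_{n_k\le n\le n_{k+1}}\|a_n-a_{n_k}\|\le\sum_{i\in I_k}\lambda_id_i\le\sqrt{2E_k}\to0.\tag{3.11}$$

Let $\delta\in(0,1)$. The indices $n\in I_k$ with $\sum_{i=n_k}^{n-1}\lambda_i<\delta$ have total $\lambda$-weight at least $\delta$. So one of them satisfies $d_n^2\le E_k/\delta$. For this $n$, (3.8) with $m=n_k$ and $y=x_{n_k}$ gives $\|x_n-x_{n_k}\|^2\le K\delta+o(1)$. Together with (3.11), this yields $\limsup_kd_{n_k}\le\sqrt{K\delta}$. As $\delta$ is arbitrary, $d_{n_k}\to0$.

Next apply (3.8) with $m=n_k$ and $y=a_{n_k}$. For $n_k\le n\le n_{k+1}$,
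$$\|x_n-a_{n_k}\|^2\le d_{n_k}^2+K\sum_{i\in I_k}\lambda_i\big(d_i+\|a_i-a_{n_k}\|\big)+K\varepsilon_{n_k}.$$
The right side tends to zero, which proves (3.10).

Clearly $z\in C$. Fix $y\in C$. By (3.10), $\|x_{n_{k+1}}-y\|^2-\|x_{n_k}-y\|^2\to0$. Apply (3.8) to the whole block, and use (3.11) and $A_k\to0$. We obtain
$$\liminf_k\sum_{i\in I_k}\lambda_i\langle\bar u_i,y-x_i\rangle\ge0.$$
Hence there are $i_k\in I_k$ with $\liminf_k\langle\bar u_{i_k},y-x_{i_k}\rangle\ge0$. By (3.10), $x_{i_k}\rightharpoonup z$, and Lemma 2.4 gives $\liminf_kg(x_{i_k},y)\ge0$.

Under the first alternative in (B2), this implies $g(z,y)\ge0$. Under the second, it implies $g(y,z)\le\liminf_kg(y,x_{i_k})\le0$. Since $y\in C$ was arbitrary, $z\in S$, by Lemma 2.1 in the second case. □

We can now prove the main theorem.

**Theorem 3.7.** *Let $f,g$ be admissible and let Assumptions 1–3 hold. Then the sequence $\{x_n\}$ of Algorithm 3.2 converges strongly, with probability one, to the unique solution $x^*$ of the BEP (1.3).*

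*Proof.* Put $Q_k=E_k+\sum_{i\in I_k}\alpha_i\langle\bar v_i,x_i-x^*\rangle$ and fix $\epsilon>0$. We claim that there are $c>0$ and $k_0$ such that
$$k\ge k_0\ \text{ and }\ V_{n_k}\ge\epsilon\quad\Longrightarrow\quad Q_k\ge cA_k.\tag{3.12}$$

Otherwise there is a subsequence with $V_{n_k}\ge\epsilon$ and $\limsup_kQ_k/A_k\le0$. Since $0\le E_k\le Q_k+KA_k$, we have $E_k\to0$ along it. We may also assume $a_{n_k}\rightharpoonup z$. Choose $i_k\in I_k$ minimizing $\langle\bar v_i,x_i-x^*\rangle$, so that
$$\langle\bar v_{i_k},x_{i_k}-x^*\rangle\le Q_k/A_k.$$
By Lemma 3.6, $x_{i_k}\rightharpoonup z\in S$. By Lemma 3.4, $x_{i_k}\to x^*$. Then (3.10) gives $V_{n_k}\to0$, a contradiction. This proves (3.12).

If $V_{n_k}\ge\epsilon$ held for all large $k$, then (3.9), (3.12) and $\sum A_k=\infty$ would force $V_{n_k}\to-\infty$. Thus $V_{n_k}<\epsilon$ for infinitely many $k$.

For large $n$, say $n\in I_l$, let $k\le l$ be the last index with $V_{n_k}<\epsilon$. Then $k\to\infty$ as $n\to\infty$. By (3.12), $Q_j\ge0$ for $k<j<l$. So (3.9) with $m=n_k$ gives
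$$V_n\le\epsilon+K(A_k+A_l+\varepsilon_{n_k}).$$
Hence $\limsup_nV_n\le\epsilon$. Since $\epsilon$ was arbitrary, $x_n\to x^*$. □

A rate requires quantitative hypotheses. For $x\in C$ put
$$Tx=\operatorname{argmin}_{y\in C}\{g(x,y)+\tfrac12\|y-x\|^2\}.$$
The fixed points of $T$ are the points of $S$. The algorithm does not evaluate $T$.

**Assumption 4.** There are $D,M,L,\kappa>0$ and $q\ge1$ such that:

(C1) $f$ satisfies (A1), and for each $x\in C$ we have $\|x\|\le D$, while all elements of $\partial_2f(x,x)$ and $\partial_2g(x,x)$ have norm at most $M$;

(C2) $|g(x,y)-g(x,y')-g(x',y)+g(x',y')|\le L\|x-x'\|\|y-y'\|$ for all $x,x',y,y'\in C$;

(C3) $\operatorname{dist}(x,S)\le\kappa\|x-Tx\|^{1/q}$ for all $x\in C$.

Condition (C2) is the Lipschitz condition used by Antipin [1], and it implies (1.2) on $C$. It holds for $g(x,y)=\langle G(x),y-x\rangle+\varphi(y)-\varphi(x)$ with $G$ Lipschitz, and for the Nash–Cournot bifunction in [11].

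**Theorem 3.8.** *Let $f,g$ be admissible and let Assumptions 1–4 hold. There is $\nu>0$, depending only on $\beta,D,M,L,\kappa,q,\sigma$, with the following property. Suppose that in Algorithm 3.2 we have $\lambda_n=\alpha_n^s$ with $s\in(\frac12,1)$, and $\alpha_{n+1}^{-1}-\alpha_n^{-1}\le\nu$ for $n\ge n_0$. Then*
$$\mathbb E\|x_n-x^*\|^2\le K_*\alpha_n^\theta\quad(n\ge n_0),\qquad\theta=\min\Big\{2s-1,\frac{1-s}{2q-1}\Big\},$$
*where $K_*$ depends only on the same constants and on $\alpha_{n_0}$. In particular, for $s=2q/(4q-1)$:*

*(i) $\alpha_n=\gamma/(n+\gamma)$ with $\gamma\ge1/\nu$ gives $\mathbb E\|x_n-x^*\|^2=O(n^{-1/(4q-1)})$;*

*(ii) $\alpha_n=\ln(n+2)/(n+2)$ gives $O((\ln n/n)^{1/(4q-1)})$, and only $q$ has to be known.*

*Proof.* Here $K,K_1,c_0$ denote positive constants depending only on the listed data. By (C1) and (3.2), $c_0\le c_n,c_n'\le1$. Put
$$e_n=x_n-Ta_n,\qquad r_n^2=d_n^2+\|e_n\|^2.$$

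The optimality condition for $T$ is
$$g(x,y)-g(x,Tx)\ge\langle x-Tx,y-Tx\rangle\quad\forall y\in C.\tag{3.13}$$
Add (3.13) for the pairs $(x,Tx')$ and $(x',Tx)$ and use (C2). This gives $\|Tx-Tx'\|\le(1+L)\|x-x'\|$, and in particular $\|Ta_{n+1}-Ta_n\|\le(1+L)\lambda_nd_n$. The subgradient inequality, (C2) and (3.13) also give
$$\begin{aligned}\langle\xi_n,e_n\rangle&\ge-g(x_n,Ta_n)\ge g(a_n,x_n)-g(a_n,Ta_n)-Ld_n\|e_n\|\\&\ge\langle a_n-Ta_n,e_n\rangle-Ld_n\|e_n\|\ge\|e_n\|^2-(1+L)d_n\|e_n\|.\end{aligned}$$
Since $Ta_{n+1}\in C$,
$$\|e_{n+1}\|\le\|e_n-\lambda_n(u_n+x_n-a_n)-\alpha_nv_n-(Ta_{n+1}-Ta_n)\|.$$
Square, take conditional expectations and use Young's inequality. For some $K_1\ge1$,
$$\begin{aligned}\mathbb E_n\|e_{n+1}\|^2&\le(1-2c_0\lambda_n)\|e_n\|^2+K(\lambda_nd_n+\alpha_n)\|e_n\|+K\lambda_n^2\\&\le(1-c_0\lambda_n)\|e_n\|^2+K_1\lambda_nd_n^2+K(\lambda_n^2+\alpha_n^2/\lambda_n).\end{aligned}\tag{3.14}$$

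The point $x^*$ minimizes the continuous convex function $f(x^*,\cdot)$ over $S$. So some $\rho^*\in\partial_2f(x^*,x^*)$ satisfies $\langle\rho^*,y-x^*\rangle\ge0$ for all $y\in S$. Consequently $f(x^*,x_n)\ge-M\operatorname{dist}(x_n,S)$, and (A1) gives
$$\langle\rho_n,x_n-x^*\rangle\ge-f(x_n,x^*)\ge\beta\|x_n-x^*\|^2-M\operatorname{dist}(x_n,S).$$
By (C3) at $a_n$ and the boundedness of $C$,
$$\operatorname{dist}(x_n,S)\le d_n+\kappa(d_n+\|e_n\|)^{1/q}\le Kr_n^{1/q}.$$
Hence (3.6) and (3.7) yield
$$\mathbb E_nV_{n+1}\le V_n-2\lambda_nd_n^2-2c_0\beta\alpha_n\|x_n-x^*\|^2+K\alpha_nr_n^{1/q}+K\lambda_n^2.\tag{3.15}$$

Let $W_n=V_n+\|e_n\|^2/K_1$ and $\mu=c_0/K_1\le1$. From (3.14) and (3.15),
$$\mathbb E_nW_{n+1}\le W_n-\mu\lambda_nr_n^2-2c_0\beta\alpha_n\|x_n-x^*\|^2+K\alpha_nr_n^{1/q}+K(\lambda_n^2+\alpha_n^2/\lambda_n).$$
By Young's inequality, with a larger constant on the right,
$$K\alpha_nr_n^{1/q}\le\tfrac\mu2\lambda_nr_n^2+K\alpha_n(\alpha_n/\lambda_n)^{1/(2q-1)}.$$
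Also $W_n\le3\|x_n-x^*\|^2+2r_n^2$ and $\alpha_n\le\lambda_n=\alpha_n^s$. With $2\nu=\min\{\mu/4,\,2c_0\beta/3\}$ we obtain
$$\mathbb EW_{n+1}\le(1-2\nu\alpha_n)\mathbb EW_n+K\alpha_n^{1+\theta}.$$

For $n\ge n_0$ we have $\alpha_n/\alpha_{n+1}\le1+\nu\alpha_n$, so $\alpha_{n+1}^\theta\ge(1-\nu\alpha_n)\alpha_n^\theta$. Since $W_n\le12D^2$, induction gives $\mathbb EW_n\le K_*\alpha_n^\theta$ with $K_*=\max\{K/\nu,\,12D^2/\alpha_{n_0}\}$.

Finally, $s=2q/(4q-1)$ gives $\theta=1/(4q-1)$, and both choices of $\alpha_n$ satisfy (3.1). The difference $\alpha_{n+1}^{-1}-\alpha_n^{-1}$ equals $1/\gamma$ in (i) and tends to zero in (ii). □

## 4. Examples and optimality of the rate

The examples in this section are analytic. The first shows that Theorem 3.7 covers more problems than [11] even when $\sigma=0$.

**Example 4.1.** Let $C=H=\mathbb R^3$ and $w\in\mathbb R^3$. Define
$$g(x,y)=\big(1+\sqrt{|x_1|}\big)(x_1y_2-x_2y_1),\qquad f(x,y)=\langle x-w,y-x\rangle+\|y\|_1-\|x\|_1.$$
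Both are continuous, and $f$ is strongly monotone. The set $S$ is the third coordinate axis, and $g(x,p)=g(p,x)=0$ for all $x\in H$ and $p\in S$. Thus Theorem 3.7 applies, although $g$ is not paramonotone.

At $x=(0,1,0)$, $y=(t,1,0)$, $z=(2t,1,0)$ with $t>0$, the left side of (1.2) for $g$ equals $t^{3/2}$. So (1.2) fails for all $L_1,L_2$. Moreover, $x\mapsto\partial_2f(x,x)$ is discontinuous in the Hausdorff metric. Both Lipschitz hypotheses of [11] therefore fail.

We now construct the problems that show Theorem 3.8 to be sharp. Fix $q\ge1$ and an integer $N\ge1$. Put
$$\delta=N^{-1/(2q-1)},\qquad\epsilon=\delta^q,\qquad\tau=\epsilon/\delta,$$
so that $\delta,\epsilon,\tau\le1$ and $N\epsilon^2=\delta$. Let
$$Q=\{z=(z_0,\dots,z_N)\in\mathbb R_+^{N+1}:\ \tau z_0+z_i\ge\epsilon\text{ for }1\le i\le N\}.$$

**Lemma 4.2.** *There is a $43$-Lipschitz map $\Gamma:\mathbb R^{N+1}\to\mathbb R^{N+1}$ such that:*

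*(i) $\Gamma=0$ on $Q$, and $\langle\Gamma(z),z-p\rangle\ge0$ for all $z$ and all $p\in Q$;*

*(ii) $\operatorname{dist}(z,Q)\le\|\Gamma(z)\|+(12\|\Gamma(z)\|)^{1/q}$ for all $z$;*

*(iii) if $0\le j<N$ and $z_i=0$ for all $i>j$, then $|\Gamma_{j+1}(z)|\le2\epsilon$ and $\Gamma_i(z)=0$ for $i>j+1$.*

*Proof.* Let $\mathbb B$ be the closed unit ball. For $z\in\mathbb R_+^{N+1}$ and $\ell\in\{2^k:k\in\mathbb Z\}$ put
$$b(z)=(\epsilon-\tau z_0)_+,\qquad\chi_\ell(z)=\big(\min\{b(z)-\ell,\ 4\ell-b(z)\}\big)_+,$$
$$\phi_1^\ell(z)=(1-z_1/\ell)_+,\qquad\phi_i^\ell(z)=\min\{(1-z_i/\ell)_+,\ z_{i-1}/\ell\}\quad(2\le i\le N).$$
For $w\in[0,1]^N$ let $\Psi(w)=(\tau\|w\|^2,w_1^2,\dots,w_N^2)$. Define
$$F_1(z)=\sum_\ell\chi_\ell(z)P_{\mathbb B}\Psi(\phi^\ell(z)),\qquad F_2(z)=P_{z_N\mathbb B}(P_Qz-z).$$
For arbitrary $z$, with coordinatewise positive and negative parts $z^+$ and $z^-$, set
$$\Gamma(z)=-z^--F_1(z^+)-F_2(z^+).$$

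We have $\chi_\ell(z)>0$ only if $\ell<b(z)<4\ell$. So at most two terms of $F_1(z)$ are nonzero, and each has norm at most $\epsilon$. These terms have nonnegative coordinates. So does $F_2(z)$, because $Q+\mathbb R_+^{N+1}\subset Q$.

*Lipschitz continuity.* On $[0,1]^N$,
$$\|\Psi'(w)\|\le2+2\tau\|w\|,\qquad\tau\|w\|\le\max\{1,\tau\|w\|^2\}\le\max\{1,\|\Psi(w)\|\}.$$
The local Lipschitz constant of $P_{\mathbb B}$ at $y$ is at most $1/\max\{1,\|y\|\}$. Hence $P_{\mathbb B}\circ\Psi$ is $4$-Lipschitz on the cube. The map $\phi^\ell$ is $(\sqrt2/\ell)$-Lipschitz, while $\chi_\ell$ is $1$-Lipschitz and at most $3\ell/2$. Each term of $F_1$ is therefore $10$-Lipschitz. Comparing two points involves at most four terms, so $F_1$ is $40$-Lipschitz.

The map $P_Q-I$ is nonexpansive, and $P_{r\mathbb B}y$ is $1$-Lipschitz in each of $r$ and $y$. So $F_2$ is $2$-Lipschitz, and $\Gamma$ is $43$-Lipschitz.

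*(i)* Let $z\ge0$ and $p\in Q$. The vector $F_1(z)$ is a nonnegative combination of the gradients of those functions $\tau z_0+z_i$ for which $z_i<b(z)$. The corresponding constraints of $Q$ are violated at $z$. Thus $F_1=0$ on $Q$ and $\langle F_1(z),p-z\rangle\ge0$. The same holds for $F_2(z)$, a nonnegative multiple of $P_Qz-z$. For general $z$, use $\langle z^-,p-z\rangle\ge0$ and the coordinatewise inequality $p-z\ge p-z^+$.

*(ii)* Let $z\ge0$, $d=\operatorname{dist}(z,Q)>0$ and $b=b(z)$. Raising $z_0$ by $b/\tau$ gives a point of $Q$, so $d\le b/\tau\le\delta\le1$. Hence $b\ge\delta^{q-1}d\ge d^q$.

If $z_N>b/6$, then $\|F_2(z)\|=\min\{d,z_N\}\ge d^q/6$. Otherwise choose a dyadic $\ell\in[b/3,2b/3]$. Then $\chi_\ell(z)\ge b/3$ and $z_N\le\ell/2$. The first $i\ge1$ with $z_i\le\ell/2$ satisfies $\phi_i^\ell(z)\ge1/2$, so $\|F_1(z)\|\ge b/12\ge d^q/12$.

Vectors with nonnegative coordinates do not cancel. Hence, for every $z$,
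$$\|\Gamma(z)\|\ge\max\{\|z^-\|,\ \operatorname{dist}(z^+,Q)^q/12\},$$
which gives (ii).

*(iii)* Here $F_2(z^+)=0$, $z_i^-=0$ for $i>j$, and $\phi_i^\ell(z^+)=0$ for $i>j+1$. Also $\|F_1(z^+)\|\le2\epsilon$. □

An *$n$-sample method* chooses points $z^1,\dots,z^n\in C$ successively and receives at each a noisy element of $\partial_2g(z^k,z^k)$, generated with fresh randomness. It then returns a point $z^{n+1}$. Its choices are arbitrary measurable functions of the earlier answers and of an independent random seed. It may know $f$, $C$, $n$ and all constants. Algorithm 3.2 uses two such samples per iteration.

**Theorem 4.3.** *Let $H$ be infinite-dimensional and let $C$ be the closed ball of radius $2$ about the origin. Let $f(x,y)=\langle x+e_0,y-x\rangle$ for a unit vector $e_0$. For every $q\ge1$, $n\ge1$ and $n$-sample method, there are an admissible bifunction $g$ and a noise distribution satisfying Assumptions 1–4 with*
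$$\beta=1,\quad D=2,\quad M=129,\quad L=43,\quad\kappa=10^4,\quad\sigma^2=5,$$
*such that*
$$\mathbb E\|z^{n+1}-x^*\|^2\ge\frac1{64}\,n^{-1/(4q-1)}.$$
*The pair $(f,g)$ also satisfies the hypotheses of [11, Theorem 3.8].*

*Proof.* Projecting the output on $C$ does not increase the error, so assume $z^{n+1}\in C$. Take $N=\lceil(8n)^{(2q-1)/(4q-1)}\rceil$. Then
$$N/\epsilon^2\ge8n,\qquad\delta\ge\tfrac14n^{-1/(4q-1)}.\tag{4.1}$$

*Step 1: the problems.* Let $e_0,\dots,e_N$ be orthonormal in $H$, and let $U:\mathbb R^{N+1}\to H$ map the standard basis to them. Put
$$G=U\Gamma U^*,\qquad g(x,y)=\langle G(x),y-x\rangle,\qquad X=\{x\in H:U^*x\in Q\},\qquad x^*=\epsilon\sum_{i=1}^Ne_i.$$
Since $U^*$ has finite rank, $g(\cdot,y)$ is weakly continuous. The map $G$ is $43$-Lipschitz, so (C2) and (1.2) hold. We have $x^*\in X$ and $\|x^*\|^2=\delta\le1$. Hence $\|G\|\le129$ on $C$, and $C$ contains the unit ball about $x^*$.

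Let $x\in C$, $y=Tx=P_C(x-G(x))$ and $r=\|x-y\|$. The vector $w=x-G(x)-y$ is normal to $C$ at $y$. Using that unit ball and Lemma 4.2(i), we get
$$\|w\|\le\langle w,y-x^*\rangle\le\langle x-y,y-x^*\rangle+\langle G(x),x-y\rangle\le132r.$$
Thus $\|G(x)\|\le133r$. With $d=\operatorname{dist}(x,X)$, the point $(P_Xx+dx^*)/(1+d)$ lies in $X\cap C$ and is within $4d$ of $x$. Since $r\le4$, Lemma 4.2(ii) gives
$$\operatorname{dist}(x,X\cap C)\le4\big(133r+(1596r)^{1/q}\big)\le10^4r^{1/q}.$$
As $G$ vanishes on $X$, it follows that $S=X\cap C$. So (C3) holds, and (B1) follows from Lemma 4.2(i).

For $y\in S$, with coordinates $y_i=\langle y,e_i\rangle$,
$$f(x^*,y)=y_0+\epsilon\sum_{i=1}^N(y_i-\epsilon)\ge y_0(1-N\epsilon\tau)=0.$$
Hence $x^*$ solves the BEP. Finally, $f$ is $1$-strongly monotone, $f(\cdot,y)$ is continuous and concave, and $\partial_2f(x,x)=\{x+e_0\}$. This verifies the remaining hypotheses on $f$.

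*Step 2: the noise.* Let $\pi=1/(8n)$, and choose $\eta\in(0,\epsilon/2]$ with $43^2N\eta^2\le\pi$. For $z\in C$ write $z_i=\langle z,e_i\rangle$ and $z^{[j]}=(z_0,\dots,z_j,0,\dots,0)$. Let $j(z)$ be the largest $i\in\{1,\dots,N\}$ with $|z_i|>\eta$, or $0$ if there is none.

Let $\omega,\omega'$ be independent Bernoulli variables with means $\epsilon^2$ and $\pi$. Put
$$G_j(z,\omega)=\sum_{i=0}^j\Gamma_i(z^{[j]})e_i+\frac{\omega}{\epsilon^2}\Gamma_{j+1}(z^{[j]})e_{j+1},$$
omitting the last term if $j=N$. The answer to a query $z$ is
$$G_j(z,\omega)+\frac{\omega'}{\pi}\big(G(z)-U\Gamma(z^{[j]})\big),\qquad j=j(z).$$
By Lemma 4.2(iii), its mean is $G(z)$ and its variance is at most $4+43^2N\eta^2/\pi\le5$.

*Step 3: the error.* Choose an integer $m\ge32(n+1)N/\eta^2$. Take $N$ mutually orthogonal sets, each consisting of $m$ orthonormal vectors orthogonal to $e_0$. Draw $e_i$ uniformly from the $i$-th set, independently of everything else. Let $\omega_k,\omega_k'$ be the variables used for the $k$-th answer. Put $J_0=0$ and $J_k=\min\{N,\omega_1+\dots+\omega_k\}$.

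Consider an auxiliary run with the same seed, in which the $k$-th query $z^k$ is answered by $G_j(z^k,\omega_k)$. Here $j$ is the largest $i\in\{1,\dots,J_{k-1}\}$ with $|z_i^k|>\eta$, or $0$ if there is none.

Condition on the seed and on all $\omega_k$. By induction, $z^k$ in this run depends only on $e_0,\dots,e_{J_{k-1}}$, and the $k$-th answer depends only on $e_0,\dots,e_{J_k}$. For $i>J_{k-1}$, the vector $e_i$ is thus independent of $z^k$. The inequalities of Bessel and Markov give $\mathbb P(|z_i^k|>\eta)\le4/(m\eta^2)$.

The following events therefore have probabilities at most $1/8$, $1/8$ and $1/4$, the last by (4.1) and Markov's inequality:

- in the auxiliary run, $|z_i^k|>\eta$ for some $k\le n+1$ and some $i>J_{k-1}$;
- $\omega_k'=1$ for some $k\le n$;
- $J_n>N/2$.

With probability at least $1/2$, none of them occurs. In that case the actual and auxiliary runs coincide, by induction on $k$. Moreover, at least $N/2$ of the coordinates $z_1^{n+1},\dots,z_N^{n+1}$ have modulus at most $\epsilon/2$, so
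$$\|z^{n+1}-x^*\|^2\ge N\epsilon^2/8=\delta/8.$$
The mean square error, averaged over the finitely many choices of $(e_1,\dots,e_N)$, is thus at least $\delta/16$. Some fixed choice has at least this error, and (4.1) finishes the proof. □

## 5. Conclusion

Coupling the projected subgradient iterate to its running average gives almost sure strong convergence for the bilevel problems of [11]. Neither Lipschitz condition is needed, the upper level may be strongly pseudomonotone, and unbiased noise of at most quadratically growing variance is allowed. Under the additional Assumption 4, the optimal dimension-free order of the mean square error is $n^{-1/(4q-1)}$.

The convergence results concern Algorithm 3.2, whose stepsizes diminish, and we do not claim that it outperforms extragradient methods on smooth exact data. The lower bound concerns lower levels that are pseudomonotone with respect to their solution set. It does not exclude faster rates for monotone lower levels or in a fixed finite dimension.
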